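Claude

*Autonomous unpublished manuscript*

LETTER

# Analysis of the Rank of a Sparse Source Among the Basic Solutions

**Minimizing the $l^1$ norm selects the best of the finitely many basic solutions of an underdetermined system. When that solution is not the sparse source, we ask how far down the list the source stands. The mixing matrix is gaussian with $m$ columns, and a fixed fraction of the sources is active, with arbitrary amplitudes. We prove that if the number of sensors is $D$ short of the number needed for recovery, the source is beaten by $\exp(\Theta(m^{2/3}D^{1/3}))$ basic solutions. This holds from $D=1$ up to $D$ proportional to $m$. Thus the last sensor moves the source from rank $\exp(\Theta(m^{2/3}))$ to rank one. Across the transition, examining the $\exp(o(m^{5/6}))$ best basic solutions gives asymptotically the same success probability as examining only the best, and the exponent $5/6$ is optimal. The main step is a cube law for a generic data vector: with $N$ columns, the $K$th best basic solution has a relative excess norm of order $(\log K/N)^3$, for $K$ from polynomial to exponential size.**

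## 1 Introduction

Li, Cichocki, and Amari (2004) studied the recovery of a sparse source vector $s_0$ from $n$ mixtures of $m>n$ sources by $l^1$ minimization. They treated it as a competition between $s_0$ and the basic solutions, which are obtained by choosing $n$ columns of the mixing matrix. Their probability $P(k,l,n,m)$ is the chance that a source with $l$ nonzero entries beats every competitor that omits $k$ of its columns. Their noise analysis uses the margin $\alpha_0$ between the best and second-best basic solutions.

It is now well understood when the source wins. Donoho (2006) and Donoho and Tanner (2009) found the threshold for gaussian matrices. Amelunxen, Lotz, McCoy, and Tropp (2014) confined the transition to $O(\sqrt m)$ sensors, and Goldstein, Nourdin, and Peccati (2017) showed that its profile is gaussian. Malioutov, Sanghavi, and Willsky (2010) considered adding sensors one at a time.

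These results do not say where the source is placed when it loses. This matters because the source can be recognized: with probability one, it is the only basic solution with fewer than $n$ nonzero entries. If it were usually near the top, a short list would recover it.

Related counting problems have been studied. Abo Khamis, Gilbert, Ngo, and Rudra (2014) bounded the number of sparse approximations of a vector in the worst case. Nakanishi-Ohno, Obuchi, Okada, and Kabashima (2016) counted supports by approximation error, using the replica method. For random linear programs, Bakhshi, Ostrowski, and Tikhomirov (2024) analyzed the optimal value. Aldous and Percus (2003) predicted a cubic relation between excess cost and distance from the optimum for random matchings and tours, and Shkrob (2026) determined the exponential growth rate of the number of nearly optimal assignments. We know of no earlier estimate of the rank of a sparse source, or of the number of nearly optimal basic solutions of the $l^1$ problem.

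This letter answers three questions:

1. How many basic solutions are within a factor $1+\epsilon$ of the minimum $l^1$ norm?
2. What is the rank of the source when $D$ sensors are missing?
3. How long must a list of basic solutions be to improve on $l^1$ minimization?

The mixtures are $A_ns_0$, where $A_n$ consists of the first $n$ rows of an $m\times m$ matrix $A$. Fix $\kappa\in(0,1/2)$.

Assumption 1: $A$ is gaussian, meaning that its entries are independent standard normal variables.

Assumption 2: $s_0$ is a fixed vector whose support $S$ has size $l$, with $\kappa m\le l\le(1-\kappa)m$.

Columns of unit length, as used by Li et al. (2004), are treated in theorem 3. The positive constants $c,C$ depend only on $\kappa$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $t_+$ and $t^-$ for positive and negative parts, and $g$ for a gaussian variable or vector.

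Section 2 counts basic solutions for a generic data vector. Section 3 turns this count into the rank of a sparse source, and section 4 states what is left open. The longer proofs are in the appendixes.

## 2 Basic Solutions of a Generic Data Vector

In this section, $[x,G]$ is a $d\times(N+1)$ gaussian matrix with $\kappa N\le d\le(1-\kappa)N$.

**Definition 1.** *A basic solution of a system of $d$ equations is a solution with at most $d$ nonzero entries. Let $z$ be the solution of $Gz=x$ with the smallest $l^1$ norm, and let $L=\|z\|_1$. The number of basic solutions with $l^1$ norm at most $(1+\epsilon)L$ is denoted by $\mathcal N(\epsilon)$.*

With probability one, $z$ is unique and basic, and every basic solution has exactly $d$ nonzero entries.

We use three known facts about a $p\times q$ gaussian matrix $\Gamma$.

- **(F1)** If $p\le q$, its singular values lie within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
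- **(F2)** If a set $\Omega$ of unit vectors has width $W=E\sup_{v\in\Omega}\langle g,v\rangle$, then $\inf_\Omega\|\Gamma v\|\ge\sqrt{p-1}-W-t$ with probability at least $1-e^{-t^2/2}$ (Gordon, 1988; Chandrasekaran, Recht, Parrilo, & Willsky, 2012).
- **(F3)** If $p/q$ is bounded below, then with probability at least $1-Ce^{-cq}$, every $v\in\ker\Gamma$ satisfies $\|v\|\le C\|v\|_1/\sqrt q$. This form of Kashin's (1977) theorem follows from F2 and the bound $\langle g,v\rangle\le t\|v\|_1+\|(|g|-t)_+\|$ for unit $v$.

**2.1 Distribution of the $l^1$ Norm Solution.** Permuting columns and changing their signs does not affect $\mathcal N$. We therefore condition on $z$ being positive on a fixed support $B$. Put
$$y=G_B^{-T}\mathbf 1,\qquad \lambda=1/\|y\|,\qquad w=G^Ty.$$
Then $w_B=\mathbf 1$, and optimality means that $|w_j|\le1$ for $j\notin B$. In an orthonormal basis starting with $\lambda y$, the first row of $G$ is $\lambda w^T$. Let $H$ consist of the other rows.

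A vector $z'$ is a solution exactly when $\langle w,z'\rangle=L$ and $H(z'-z)=0$. In that case,
$$\|z'\|_1-L=\|z'\|_1-\langle w,z'\rangle\ge2\sum_{i\in B}(z_i')^-+\sum_{j\notin B}(1-|w_j|)|z'_j|.\tag{2.1}$$
Set $\nu=(1+\|z\|^2)^{-1/2}$ and $\Sigma=(\mathrm{Id}+zz^T)^{-1}$.

**Lemma 1.**

1. *Given $\lambda$, the vector $z$ and the entries $w_j$, $j\notin B$, are independent. Each $w_j$ has density proportional to $e^{-\lambda^2t^2/2}$ on $[-1,1]$. The density of $z_B$ on the positive orthant is proportional to $(d+L^2)e^{-\lambda^2L^2/2}\nu^{d+1}$.*
2. *Fix $(z,w)$. An event that has probability $p$ in the model $H=\Gamma\Sigma^{1/2}$, with $\Gamma$ gaussian, has true conditional probability at most $N\sqrt p$.*

**Proof.** We use a change of variables familiar from the analysis of the simplex method (Borgwardt, 1987; Spielman & Teng, 2004). Let $\Delta$ be the absolute determinant of the matrix with rows $\mathbf 1^T$ and $H_B$.

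Replacing $x$ by $z_B$ has Jacobian $|\det G_B|=\lambda\Delta$. Describing the columns of $G_B$ by their affine hyperplane and their positions in it contributes a constant times $\Delta$, by the Blaschke-Petkantschin formula (Schneider & Weil, 2008, theorem 7.2.7). The joint density of $(\lambda,z,w,H)$ is thus proportional to
$$\lambda^{N-d+1}e^{-\lambda^2(L^2+\|w\|^2)/2}\,\Delta^2e^{-(\|H\|_F^2+\|Hz\|^2)/2}.$$
So $H$ has the law of $\Gamma\Sigma^{1/2}$, reweighted by $\Delta^2$.

The compression of $\Sigma$ to $\mathbf 1^\perp\subset R^B$ has determinant $\nu^2(d+L^2)/d$. Before reweighting, $\Delta^2$ is therefore distributed as $\nu^2(d+L^2)\prod_{i<d}\chi_i^2$, with independent factors. Integrating out $H$ gives a constant times $\nu^{d+1}(d+L^2)$, which proves part 1. Also $E\Delta^4/(E\Delta^2)^2=d(d+1)/2\le N^2$, so part 2 follows from the Cauchy-Schwarz inequality. ∎

For $1\le r\le N$, call an event *likely* if its probability is at least $1-N^Ce^{-cr}$. In proving that an event is likely, we may assume that $N$ and $r/\log N$ are large. By lemma 1, we may also compute conditional probabilities as if $H=\Gamma\Sigma^{1/2}$.

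Number the columns in $B$ as $i=1,\dots,d$, by increasing $z_i$. Separately, number the other columns as $j=1,\dots,N-d$, by increasing $1-|w_j|$. Define
$$a=N^{3/2}z/r,\qquad b_j=N(1-|w_j|)/r.$$

**Lemma 2.** *The following are likely.*

1. *We have $c\sqrt N\le L\le C\sqrt N$, and every solution with $\|z'\|_1\le2L$ has $\|z'\|\le C$. In particular, $\nu\ge c$.*
2. *We have $a_i\ge c(i/r)e^{-r/i}$ for all $i$, and $a_i\le Ci/r$ for $r\le i\le cN$. The same bounds hold for the $b_j$.*
3. *Every solution with $\|z'\|_1\le(1+c)L$ has $\langle z,z'\rangle\ge-\nu$.*

See appendix A.

**2.2 The Number of Nearly Optimal Basic Solutions.** Lemma 2 suggests the answer. About $r$ entries of $z$ have relative size $r/N$, and about $r$ unused columns can be brought in at a surcharge of $r/N$. Exchanging them should cost $r(r/N)^2$ out of a total of order $N$. The following theorem confirms this scale in both directions.

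**Theorem 1.** *For $1\le r\le N$, with probability at least $1-N^Ce^{-cr}$,*
$$cr\le\log\mathcal N(r^3/N^3)\le Cr.$$

Appendix B proves the lower bound, and appendix C the upper bound. The construction in appendix B also controls the effect of one more equation.

**Lemma 3.** *Let $L^+$ be the minimum $l^1$ norm after an independent gaussian row is appended to $[x,G]$. For $1\le t\le\sqrt N$,*
$$P\big(L^+>(1+t/N)L\big)\le Ce^{-ct}.$$

**Remark 1.** For $N^C\le K\le e^{cN}$, theorem 1 shows that with high probability the $K$th best basic solution has norm $(1+\Theta((\log K/N)^3))L$. In particular, the margin $\alpha_0$ of Li et al. (2004) is at most $C(\log N/N)^3L$ in this model.

## 3 The Rank of a Sparse Source

**Definition 2.** *For $l\le n\le m$, a rival is a basic solution $s$ of $A_ns=A_ns_0$ with $\|s\|_1<\|s_0\|_1$. Let $R_n$ be the number of rivals, so that the source has rank $R_n+1$. Let $n_*$ be the first $n$ with $R_n=0$.*

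**3.1 Reduction to a Generic Data Vector.** Put $N=m-l$ and $d=n-l+1$.

**Lemma 4.** *There is a gaussian matrix $[x,G]$ with $N+1$ columns, determined by $A$, with the following property. Let $L_d$ and $\mathcal N_d$ refer to its first $d$ rows, and put $\epsilon_n=\sqrt l/L_d-1$. Almost surely, $s_0$ is the unique $l^1$ minimizer if $\epsilon_n<0$. If $\epsilon_n>0$, then*
$$\mathcal N_d(\epsilon_n)\le R_n\le\mathcal N_d(\epsilon_n)\sum_{t\le2k}\binom mt,\tag{3.1}$$
*where $k$ is the largest number of zeros that a rival has in $S$.*

**Proof.** Let $\sigma\in R^S$ be the sign vector of the source. Complete $\sigma/\sqrt l$ to an orthonormal basis, in which $A_S$ becomes $[\xi,\bar A]$. Choose orthonormal vectors $y_1,y_2,\dots$, depending only on $\bar A$, so that the first $d$ span the left kernel of $\bar A_n$ for every $n$. The rows $y_t^T[\xi,A_{S^c}]$ form the gaussian matrix $[x,G]$.

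The vectors $h\in\ker A_n$ with $\langle\sigma,h_S\rangle=-\sqrt l$ correspond one-to-one to the solutions $z'=h_{S^c}$ of the first $d$ equations of $Gz'=x$. The derivative of the $l^1$ norm at $s_0$ in direction $h$ is
$$f(h)=\langle\sigma,h_S\rangle+\|h_{S^c}\|_1,$$
which here equals $\|z'\|_1-\sqrt l$. A nonzero kernel vector has $h_{S^c}\ne0$, so if $f(h)\le0$, it can be normalized in this way. This proves the first claim.

Given a basic $z'$ with $\|z'\|_1<\sqrt l$, move from $s_0$ along $h$ until an entry in $S$ first vanishes. The norm decreases, and at most $l-1+d=n$ entries are nonzero. We obtain a rival, and distinct $z'$ give distinct rivals.

Conversely, a rival $s$ gives a solution $z'$ with $\|z'\|_1<\sqrt l$ and at most $d+k-1$ nonzero entries. Minimizing the norm over that support gives a basic solution $z''$ counted by $\mathcal N_d(\epsilon_n)$. The support of $s$, which determines $s$, differs from $S\cup\operatorname{supp}z''$ in at most $2k$ places. ∎

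Since $\epsilon_n$ is nonincreasing, recovery holds exactly for $n\ge n_*$. Define
$$n_0=\min_{\vartheta\ge0}\big\{l(1+\vartheta^2)+(m-l)E(|g|-\vartheta)_+^2\big\}.\tag{3.2}$$
By theorem II and proposition 4.5 of Amelunxen et al. (2014), for every $\eta>0$ there is an $M=M(\eta,\kappa)\ge1$ with
$$P(|n_*-n_0|\le M\sqrt m)\ge1-\eta.\tag{3.3}$$
Assumption 2 implies that $n_0-l$ and $m-n_0$ are of order $m$. Hence section 2 applies, with a smaller $\kappa$, whenever $|n-n_0|\le cm$.

The next lemma controls the last factor in equation 3.1, whatever the amplitudes are.

**Lemma 5.** *Let $1\le D\le cm$ and $k=\lceil m(D/m)^{3/8}\rceil$. Let $\mathcal C$ consist of the vectors $t(s-s_0)$, where $t>0$, $\|s\|_1\le\|s_0\|_1$, and $s$ has at least $k$ zeros in $S$. For fixed $M$, with probability $1-o(1)$,*
$$\|A_nh\|\ge cm^{1/20}\|h\|\quad\text{for all }h\in\mathcal C\text{ and }n\ge n_0-M\sqrt m-D.$$

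See appendix D. On this event, every rival has fewer than $k$ zeros in $S$. Since $k\log(em/k)\le C(m^2D)^{1/3}$, for these $n$ and $\epsilon_n>0$ we get
$$0\le\log R_n-\log\mathcal N_d(\epsilon_n)\le C(m^2D)^{1/3}.\tag{3.4}$$

**3.2 Sensors Added One at a Time.** From now on, $\eta\in(0,1)$ is fixed, $m$ is sufficiently large in terms of $\eta$ and $\kappa$, and $c_\eta,C_\eta$ may depend on both.

**Lemma 6.** *For each integer $1\le D\le cm$, with probability at least $1-\eta$,*
$$c_\eta D/m\le\epsilon_{n_*-D}\le C_\eta D/m.$$

See appendix E. We can now state the main result.

**Theorem 2.** *For each integer $1\le D\le cm$, with probability at least $1-\eta$,*
$$c_\eta\,m^{2/3}D^{1/3}\le\log R_{n_*-D}\le C_\eta\,m^{2/3}D^{1/3}.$$

**Proof.** Apply lemma 6 and equation 3.3 with tolerance $\eta/3$. Apply theorem 1 with $r^3/N^3$ equal to each of the two bounds in lemma 6; if the upper one exceeds 1, use $\mathcal N_d\le2^N$ instead. Since $r\ge c_\eta m^{2/3}$, the estimates hold for all relevant $d$ simultaneously, with probability $1-o(1)$. Monotonicity of $\mathcal N_d$ and equation 3.4 finish the proof. ∎

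**3.3 A Fixed Number of Sensors.**

**Theorem 3.**

1. *If $|n-n_0|\le cm$ and $K\ge1$, then*
$$P(1\le R_n\le K)\le C\,\frac{(\log(mK))^3}{m^{5/2}}.$$
2. *If $C_\eta\sqrt m\le n_0-n\le cm$, then with probability at least $1-\eta$,*
$$c_\eta\, m^{2/3}(n_0-n)^{1/3}\le\log R_n\le C_\eta\, m^{2/3}(n_0-n)^{1/3}.$$
3. *Part 2 remains true when the columns of $A_n$ are normalized to unit length.*

See appendix F.

**Remark 2.**

1. With $D=1$, theorem 2 shows that the source does not climb gradually to the top. One sensor before recovery, it still has $\exp(\Theta(m^{2/3}))$ rivals.
2. By part 1 of theorem 3, a list of the $K$ best basic solutions with $\log K=o(m^{5/6})$ raises the success probability by only $o(1)$. Part 2 shows that this exponent cannot be increased.
3. To lower the threshold by $D$ sensors, where $C_\eta\sqrt m\le D\le cm$, it is necessary and sufficient that $\log K$ reach the order $m^{2/3}D^{1/3}$.

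## 4 Concluding Remarks

The theory of $l^1$ recovery determines when a sparse source has rank one. We have determined the order of its logarithmic rank on the other side of the threshold, down to a single missing sensor. Near the threshold, failure is narrow in terms of the norm but very wide in terms of the number of rivals.

Several points remain open. We have not identified the constants in theorems 1 and 2. Theorem 1 does not resolve the first polynomially many basic solutions, so it bounds $\alpha_0$ only from above. For columns of unit length, our result stops at a distance of order $\sqrt m$ from the threshold. Other distributions of the mixing matrix are not covered.

## Appendix A: Proof of Lemma 2

**1.** By F1, the singular values of $G$ are of order $\sqrt N$, except with probability $Ce^{-cN}$. The same holds for $\|x\|$. The minimum $l^2$ norm solution then gives $L\le C\sqrt N$. Applying F3 to $(-1,z')\in\ker[x,G]$ gives the rest of part 1. Also $c\le\lambda\le C$, because $\sqrt d\le\|G^Ty\|\le\sqrt N$.

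**2.** Introduce $\beta=\nu^2\chi^2_{d+1}/N$, using an independent chi-square variable. It is likely that $c\le\beta\le C$. Fix such $\lambda$ and $\beta$. By lemma 1, the vector $Z=\sqrt Nz_B$, before sorting, has conditional density proportional to
$$(d+L^2)\exp(-\lambda^2L^2/2-\beta\|Z\|^2/2).$$
Let $\pi_\alpha$ be the law on $(0,\infty)$ with density proportional to $e^{-\alpha t-\beta t^2/2}$. Its mean $\mu_\alpha$ decreases in $\alpha$, so some $\alpha\in(0,C]$ satisfies $\alpha=\lambda^2d\mu_\alpha/N$. Put $L_0=d\mu_\alpha/\sqrt N$. Relative to $\pi_\alpha^{\otimes d}$, the density of $Z$ is proportional to
$$(d+L^2)e^{-\lambda^2(L-L_0)^2/2}.$$
This function is at most $CN$. Under the product law, $L$ has mean $L_0$ and bounded variance, so the function has mean at least $cN$. Hence the law of $Z$ is at most $C\pi_\alpha^{\otimes d}$, and we may treat its entries as independent.

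The density of $\pi_\alpha$ is at most $Ce^{-ct^2}$, and is at least $c$ on $[0,1]$. The $i$th smallest entry thus satisfies $P(Z_{(i)}\le t)\le(CNt/i)^i$, which is at most $e^{-r}$ at $t=c(i/N)e^{-r/i}$. For $i\le cN$, Chernoff's bound gives $P(Z_{(i)}>Ci/N)\le e^{-ci}$. A union bound proves the claims for $a_i=NZ_{(i)}/r$. The same argument applies to the $1-|w_j|$, whose densities lie between $c$ and $C$.

**3.** As $K\to\infty$, $Ee^{c(Z_1-K)_+^2}\to1$ uniformly. So for each fixed $\delta>0$, there is a $K$ such that $\|(z-K/\sqrt N)_+\|\le\delta$, except with probability exponentially small in $N$. If $\|z'\|_1\le(1+\epsilon)L$ with $\epsilon\le1$, equation 2.1 gives
$$-\langle z,z'\rangle\le\frac K{\sqrt N}\sum_{i\in B}(z_i')^-+\delta\|z'\|\le CK\epsilon+C\delta.$$
Choose $\delta$ and then $\epsilon$ small enough to make this at most $\nu$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 1 and of Lemma 3

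Fix $(z,w)$ satisfying the bounds of lemma 2, and change signs so that $w\ge0$. Let $g'\sim N(0,\Sigma)$ be independent of $H$. Let $p$ be a large constant integer, and let $r$ be an integer with $r/N$ small in terms of $p$. Let $I$ consist of the first $r$ columns of $B$, and let $J$ be any $pr$ of the first $2pr$ other columns. Put $U=(B\setminus I)\cup J$.

**Claim.** *It is likely that some solution $z'$ supported on $U$ satisfies*
$$\|z'\|_1\le(1+Cr^3/N^3)L,\qquad\langle g',z'-z\rangle\ge cr^{3/2}/N.\tag{B.1}$$

**Proof of the claim.** Put $\Lambda v=\langle w,v\rangle/L$ and
$$Qv=\big(\Sigma^{1/2}(v-z\Lambda v),\ (r/N)^{3/2}\Lambda v\big)\in R^{N+1}.$$
This map is injective, and $Qv=(v,0)$ when $v\perp z,w$. Moreover,
$$\|Qa\|=\sqrt r,\qquad\|Qv\|\le\|v\|+C\|v\|_1/\sqrt N.\tag{B.2}$$
For a constant $K$, large in terms of $p$, define the cone
$$\mathcal K=\Big\{v\in R^U:\ v\ge0,\ \sum_{j\in J}b_jv_j\le K(r/N)^2\langle w,v\rangle\Big\}.$$

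Let $\gamma$ be gaussian in $R^U$, and set $\zeta=(\gamma+a_U)^-$ and $v=\gamma+a_U+\zeta$. Except with probability $Ce^{-cr}$,
$$\sum_Jb_jv_j\le Cp^2r,\qquad\langle w,v\rangle\ge\sum_{B\setminus I}(a_i+\gamma_i)\ge cN^2/r,$$
and then $v\in\mathcal K$. Lemma 2 and equation B.2 also give
$$E\|\zeta\|^2\le pr/2+Cr,\qquad E\|\zeta\|_1\le pr+Cr,\qquad\|Qa_U\|\le\|Qa\|+\|Qa_I\|\le C\sqrt r,$$
with $C$ independent of $p$.

On $R^U$, the map $Q$ has bounded norm and is an isometry on a subspace of codimension at most 2. We can therefore couple $\gamma$ with a gaussian vector $g$ in $V=QR^U$ so that $E\|g-Q\gamma\|\le C$. The event $v\notin\mathcal K$ contributes at most $C\sqrt Ne^{-cr}\le1$ to the expected distance from $g$ to $Q\mathcal K$. Thus
$$E\operatorname{dist}(g,Q\mathcal K)\le\sqrt{pr/2}+C\sqrt r+Cpr/\sqrt N\le0.8\sqrt{pr}.\tag{B.3}$$

We now apply F2 to the polar cone, a device noted by Amelunxen et al. (2014, remark 2.9). Let $[\Gamma_1,-\gamma_0]$ be a $d\times(N+1)$ gaussian matrix. Its kernel meets $V$ in a uniformly random subspace $V_0$ of dimension $(p-1)r$. If $V_0\cap Q\mathcal K=\{0\}$, separation gives a unit vector of $V$ that is orthogonal to $V_0$ and lies in the polar of $Q\mathcal K$.

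The unit vectors of that polar have width at most $0.8\sqrt{pr}$, by equation B.3. The orthogonal complement of $V_0$ is distributed as the kernel of a gaussian matrix with $(p-1)r$ rows. By F2, such a vector exists with probability at most $e^{-cr}$.

Hence it is likely that some $z'\in\mathcal K$, normalized by $\Lambda z'=1$, satisfies
$$\Gamma_1\Sigma^{1/2}(z'-z)=(r/N)^{3/2}\gamma_0.$$
Rotate $\gamma_0$ onto the last coordinate axis. The rotated $\Gamma_1$ is still gaussian, so we may take the rows of the rotated $\Gamma_1\Sigma^{1/2}$ to be $H$ and $g'$. Then $z'$ is a solution, and $\langle g',z'-z\rangle=(r/N)^{3/2}\|\gamma_0\|$, which is likely at least $cr^{3/2}/N$. Finally,
$$\|z'\|_1-L=\frac rN\sum_Jb_jz_j'\le K(r/N)^3L.$$
This proves the claim.

**The lower bound.** By Markov's inequality, it is likely that equation B.1 can be met for at least half of the sets $J$. For each of them, minimize the norm over solutions supported on $U$. The resulting basic solution has $d$ nonzero entries, so it uses at least $r$ columns of $J$. Any one basic solution therefore arises from at most a fraction $2^{-r}$ of the sets $J$. It follows that
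$$\mathcal N(Cr^3/N^3)\ge2^{r-1}.$$
Replacing $r$ by $\lfloor cr\rfloor$ gives the lower bound in theorem 1. ∎

**Proof of lemma 3.** Write the new equation as $\langle g,z'\rangle=\xi$. Put $\zeta=\xi-\langle g,z\rangle$ and $g'=g+\nu^2\zeta z$. These are independent, with laws $N(0,\nu^{-2})$ and $N(0,\Sigma)$. For $h=z'-z$,
$$\langle g,z'\rangle-\xi=\langle g',h\rangle-\zeta\big(1+\nu^2\langle z,h\rangle\big).\tag{B.4}$$
Take $r=\lfloor c(N^2t)^{1/3}\rfloor$, and apply the claim to $g'$ and to $-g'$. It is likely that there are two solutions of norm at most $(1+t/N)L$, one with $\langle g',h\rangle\ge c\sqrt t$ and the other with $\langle g',h\rangle\le-c\sqrt t$.

By lemma 2, the last term of equation B.4 is at most $C|\zeta|$ in absolute value. Except with probability $Ce^{-ct}$, the left side therefore changes sign between the two solutions, and a convex combination solves the new equation. The remaining error $N^Ce^{-cr}$ is at most $Ce^{-ct}$, since $t\le\sqrt N$. ∎

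## Appendix C: Proof of the Upper Bound in Theorem 1

Since $\mathcal N\le2^N$, we may assume that $r$ is an integer and $r/N$ is small. We work on the event of lemma 2.

A direct first-moment calculation meets the sum $\sum_jr/j$ and loses a logarithm. We avoid this loss by first excluding supports with too many expensive columns. This is analogous to the barrier method for branching processes (Bramson, 1978).

**1. Reduction to a gaussian system.** Write $H=\Gamma\Sigma^{1/2}$, where $\Sigma^{1/2}=\mathrm{Id}-(1-\nu)zz^T/\|z\|^2$. A basic solution $z'$ counted by $\mathcal N(r^3/N^3)$ satisfies $\Gamma z'=\mu\Gamma z$, where
$$\mu=\nu+(1-\nu)\langle z,z'\rangle/\|z\|^2\ge\nu/2.$$
Here we used $1-\nu\le\|z\|^2/2$ and part 3 of lemma 2. By equation 2.1, the vector $u=N^{3/2}z'/(r\mu)$ satisfies
$$\Gamma u=\Gamma a,\qquad\sum_{i\in B}u_i^-+\sum_{j>r}\frac jr|u_j|\le C_0r.\tag{C.1}$$
The sum is nonnegative and linear on the closed orthant face determined by $u$. Minimizing it there gives a solution of equation C.1 supported on $d-1$ of the columns used by $z'$.

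Call a set $T$ of $d-1$ columns *cheap* if the solution of $\Gamma u=\Gamma a$ supported on $T$ satisfies equation C.1. Then $\mathcal N(r^3/N^3)$ is at most $N$ times the number of cheap sets.

Write $I=B\setminus T$, $J=T\setminus B$, and $k=|I|=|J|+1$. Then
$$\Gamma_T(u-a)_T=\Gamma_Ia_I.\tag{C.2}$$
Let $\rho=\rho(I)$ be the least integer with $\rho\ge2r$ and $\sum_{i\in I}i^2\le\rho^3$. We have $k\le2\rho\le2N$. The number of sets $I$ with given $k$ and $\rho$ is at most
$$\frac{e^k}{k!}\Big(\sum_{i\ge1}e^{-ki^2/\rho^3}\Big)^k\le(C\rho/k)^{3k/2}.\tag{C.3}$$
We will use the elementary inequality
$$(t/k)^k\le\delta^{-k}e^{\delta t}\qquad(t,\delta>0).\tag{C.4}$$
In particular, at most $e^{C\rho}$ sets $I$ have a given $\rho$. Applying lemma 2 at the index $\lceil q/2\rceil$, and using $q/r\ge e^{-r/q}$, also gives
$$\|a_I\|\ge c\sqrt q\,e^{-3r/q}\qquad(1\le q\le k).\tag{C.5}$$

**2. The barrier.** Put $\ell_j=\log(1+j/r)$. We show that it is likely that every cheap set satisfies
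$$\prod_{j\in J}(1+\ell_j)\le e^{Cr}(C\rho/k)^k.\tag{C.6}$$

Consider all pairs $I\subset B$, $J'\subset B^c$ with $q=|I|-1-|J'|\ge1$. Give each the weight
$$X=C_1\rho(I)+2\sum_{j\in J'}\ell_j.$$
Since $\sum_{J'}\prod_{j\in J'}(1+j/r)^{-2}\le e^r$, a large $C_1$ ensures that $\sum e^{-X}\le e^{-r}$.

Let $v$ be the component of $\Gamma_Ia_I$ orthogonal to the columns in $(B\setminus I)\cup J'$. Then $\|v\|$ is distributed as $\|a_I\|\chi_q$. For columns $j$ outside $B\cup J'$, the variables $\gamma_j=\langle v/\|v\|,\Gamma_j\rangle$ are independent standard normals. We have
$$P(\chi_q\le t\sqrt q)\le(et)^q,\qquad E\exp\Big(\tfrac14\sum_j(\gamma_j^2-j/r)_+\Big)\le\prod_j\big(1+\sqrt2e^{-j/(4r)}\big)\le e^{6r}.$$
So with probability at least $1-2e^{-r}$, all pairs satisfy
$$\|v\|\ge\|a_I\|\sqrt q\,e^{-1-X/q},\qquad\sum_j(\gamma_j^2-j/r)_+\le24r+4X.\tag{C.7}$$

Now let $T$ be cheap. List the elements of $J$ with $j>r$ and $|u_j|\le1$ as $j_1>\dots>j_p$. By equation C.1, the other elements of $J$ have $\sum\ell_j\le Cr$. For $1\le q\le p$, take $J'=J\setminus\{j_1,\dots,j_q\}$. Then $X\le CY_q$, where
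$$Y_q=\rho+\sum_{t>q}\ell_{j_t}.$$
Equation C.2 gives $\|v\|=\sum_{t\le q}u_{j_t}\gamma_{j_t}$. For $j\ge j_q$,
$$|\gamma_j|\sqrt{j_q/r}\le\max(\gamma_j^2,j/r)=j/r+(\gamma_j^2-j/r)_+.$$
Equations C.1 and C.7 therefore yield $\|v\|\sqrt{j_q/r}\le CY_q$. Inserting the lower bound on $\|v\|$ and equation C.5, we obtain
$$\sqrt{j_q/r}\le C(Y_q/q)e^{CY_q/q}.$$
Since $Y_q/q\ge1/2$, this implies $\ell_{j_q}\le CY_q/q$.

It follows that $Y_{q-1}\le(1+C/q)Y_q$. As $Y_p=\rho$, we get $Y_q\le\rho(k/q)^C$, and hence
$$1+\ell_{j_q}\le C(\rho/k)(k/q)^{C+1}.$$
The right side is at least 1 for all $q\le k$, and $\prod_{q\le k}(k/q)\le e^k$. Multiplying proves equation C.6.

**3. The probability that one set is cheap.** The kernel of a $(d-1)\times d$ gaussian matrix is a uniformly random line. By equation C.2, $(u-a)_T$ is therefore distributed as $\tau g$, where $\tau=\|a_I\|/|g_0|$ and $g_0$ is an independent standard normal. Put
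$$\phi(\tau)=\prod_{i\in B\setminus I}E_g\,e^{-(a_i+\tau g_i)^-}\le1.$$
Markov's inequality and $Ee^{-t|g|}\le1/t$ give
$$P(T\text{ cheap}\mid\tau)\le e^{C_0r}\phi(\tau)(1+1/\tau)^k\prod_{j\in J}\min(1,r/j).$$
By Minkowski's inequality and equation C.5,
$$\big(E(1+1/\tau)^{2k}\big)^{1/2}\le\big(1+\sqrt{2k}/\|a_I\|\big)^k\le C^ke^{3r}.$$

Next, $E\phi^2\le e^{C(r+k)-c\rho}$. This is trivial when $\rho=2r$. Otherwise, minimality of $\rho$ gives $\sum_{i\in I,\,i>r}i^2\ge c\rho^3$, so $\|a_I\|^2\ge c\rho^3/r^2$. Hence $P(\tau<\rho/r)\le2e^{-c\rho}$. When $\tau\ge\rho/r$, every index $i\le c\rho$ has $a_i+1\le C\tau$. Each such index outside $I$ contributes a factor at most $1-c$ to $\phi$, which proves the bound.

The Cauchy-Schwarz inequality now gives
$$P(T\text{ cheap})\le e^{C(r+k)-c\rho}\prod_{j\in J}\min(1,r/j).\tag{C.8}$$

**4. Summation.** We have $\sum_j\min(1,r/j)(1+\ell_j)^{-2}\le Cr$. Summing over the sets $J$ of size $k-1$ that satisfy equation C.6 thus gives
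$$\sum_J\prod_{j\in J}\min(1,r/j)\le e^{Cr}(C\rho/k)^{2k}\frac{(Cr)^{k-1}}{(k-1)!}.$$
By equations C.3 and C.8, the expected number of cheap sets satisfying equation C.6 is at most
$$\sum_{k,\rho\le N}e^{Cr-c\rho}(\rho/k)^{7k/2}(Cr/k)^k.$$
Equation C.4 with a small $\delta$ gives $(\rho/k)^{7k/2}\le C^ke^{c\rho}$. With $\delta=1$, it gives $(Cr/k)^k\le e^{Cr}$. The sum is therefore at most $N^2e^{Cr}$.

By Markov's inequality and step 2, it is likely that there are at most $e^{Cr}$ cheap sets. Since $r\ge\log N$, step 1 completes the proof. ∎

## Appendix D: Proof of Lemma 5

We refine the width calculation of Stojnic (2009). Assume $s_0\ge0$ by symmetry. Let $\vartheta$ attain the minimum in equation 3.2. It satisfies $l\vartheta=(m-l)E(|g|-\vartheta)_+$, so $\vartheta\ge c$.

For $h=t(s-s_0)\in\mathcal C$, put $u_i(t)=g_i-\vartheta+ts_{0i}$. Add the nonnegative quantity $2\vartheta t(\|s_0\|_1-\|s\|_1)$ to $2\langle g,h\rangle-\|h\|^2$, and complete squares. This gives
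$$2\langle g,h\rangle-\|h\|^2\le\sum_{S}(g_i-\vartheta)^2+\sum_{S^c}(|g_j|-\vartheta)_+^2-\sum_{S}\big[(ts_i-u_i(t))^2+4\vartheta ts_i^-\big].\tag{D.1}$$
Let $U(t)$ and $V(t)$ count the indices in $S$ with $u_i(t)\le1$ and $u_i(t)\le-1$, respectively. Both are nonincreasing in $t$. A bracket in equation D.1 is at least 1 if $s_i=0$ and $u_i(t)>1$. It is at least $\min(1/4,2\vartheta)$ if $u_i(t)\le-1$. So the last sum is at least
$$Z=\inf_{t>0}\max\{k-U(t),\,cV(t)\}\ge0.$$

Choose $t_0$ with $EU(t_0)=k/4$. The normal distribution function satisfies $\Phi(t-2)\ge c\Phi(t)^{6/5}$ for all real $t$. By convexity,
$$EV(t_0)\ge cm(k/m)^{6/5}\ge cm(D/m)^{9/20}.$$
Markov's and Chebyshev's inequalities show that, with probability at least $1/4$, both $U(t_0)\le k/2$ and $V(t_0)\ge EV(t_0)/2$. Use the first bound for $t\ge t_0$ and the second for $t\le t_0$. This gives $EZ\ge cm(D/m)^{9/20}$.

The supremum over $\mathcal C$ of the left side of equation D.1 equals the supremum of $\langle g,v\rangle_+^2$ over the unit vectors $v\in\mathcal C$. Their width $W$ therefore satisfies
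$$W_+^2\le n_0-cm(D/m)^{9/20}.$$
When $D/m$ is small and $m$ is large, the subtracted term exceeds $2(M\sqrt m+D+1)$. It is also at least $cm^{11/20}$. Hence $\sqrt{n-1}-W\ge cm^{1/20}$ for the smallest $n$ in the lemma. Apply F2 to this $n$. Further rows can only increase $\|A_nh\|$. ∎

## Appendix E: Proof of Lemma 6

It suffices to bound the failure probability by a fixed multiple of $\eta$. Put $\theta_d=\log(\sqrt l/L_d)$. This sequence is nonincreasing, and $d_*=n_*-l+1$ is the first index at which it is nonpositive. By equation 3.3, with probability at least $1-\eta$, $d_*$ lies in a fixed interval $\mathcal W$ of length $2M\sqrt m$.

Use the first $N$ rows of $[x,G]$, and let $\mathcal F$ be generated by $G$ and $x/\|x\|$. Every $\theta_d+\log\|x\|$ is $\mathcal F$-measurable. The variable $\log\|x\|$ is independent of $\mathcal F$ and has density at most $C\sqrt N$. So for every $\mathcal F$-measurable interval $\mathcal I$,
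$$P(\theta_d\in\mathcal I\mid\mathcal F)\le C\sqrt N\,|\mathcal I|.\tag{E.1}$$

**1. The upper bound.** The variables $\delta_d=\min\{N(\theta_{d-1}-\theta_d),\sqrt N\}$ are $\mathcal F$-measurable. By lemma 3, $E\delta_d^2\le C$, and with probability $1-o(1)$ none of the relevant ones is truncated. Let $\bar\delta_d$ be the average of $\delta_{d-D+1},\dots,\delta_d$.

In the absence of truncation, $d_*=d$ and $\theta_{d-D}>KD/N$ together imply $\theta_d\in[-\delta_d/N,0]$ and $\bar\delta_d>K$. By equation E.1, this has probability at most
$$\frac C{K\sqrt N}E(\delta_d\bar\delta_d)\le\frac C{K\sqrt N}.$$
Sum over $d\in\mathcal W$ and take $K$ large. Then $\theta_{d_*-D}\le KD/N$ with the required probability, and so $\epsilon_{n_*-D}=e^{\theta_{d_*-D}}-1\le C_\eta D/m$.

**2. The lower bound for $D\ge M'\sqrt m$.** Here $M'$ is a large constant depending on $\eta$. Let $d_0$ be the integer just below $\mathcal W$, and put $d_1=d_0-\lfloor D/2\rfloor$. Then $P(L_{d_0}<\sqrt l)\ge1-\eta$, and $d_*-D\le d_1$ whenever $d_*\in\mathcal W$.

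Let $x_{[d]}$ and $G_{[d]}$ denote the first $d$ rows. By rotation invariance, $L_d/\|x_{[d]}\|$ has the law of $\min\{\|z'\|_1:G_{[d]}z'=e_1\}$. It is therefore stochastically increasing in $d$. Also, $\|x_{[d]}\|$ is within $\sqrt{2/\eta}$ of $\sqrt d$ with probability at least $1-\eta$. Thus, with probability at least $1-3\eta$,
$$L_{d_1}\le\sqrt l\,\frac{\sqrt{d_1}+\sqrt{2/\eta}}{\sqrt{d_0}-\sqrt{2/\eta}}\le\sqrt l\,(1-cD/m),$$
provided $M'$ is large enough. Monotonicity gives the required bound.

**3. The lower bound for $D<M'\sqrt m$.** Suppose that $d_*\in\mathcal W$ and $\theta_{d_*-D}<tD/N$. Then at least $D$ indices, out of a fixed set of $C_\eta\sqrt m$, have $\theta_d\in(0,tD/N)$. By equation E.1, the expected number of such indices is at most $C_\eta tD$. The event has probability at most $C_\eta t$, and we take $t$ small. ∎

## Appendix F: Proof of Theorem 3

**1.** Let $r=C_1\log(mK)$, with $C_1$ large. The claim is trivial if $r>N$. Otherwise, theorem 1 gives $\mathcal N_d(r^3/N^3)>K$, except with probability $m^{-3}$. Outside that event, lemma 4 shows that $1\le R_n\le K$ forces $0<\epsilon_n<r^3/N^3$. By equation E.1, this has probability at most $Cr^3/N^{5/2}$.

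**2.** Put $D=\lceil n_0-n\rceil$. On the event in equation 3.3, $n$ lies between $n_*-2D$ and $n_*-\lceil D/2\rceil$. Lemma 6, with a smaller tolerance, gives
$$c_\eta D/m\le\epsilon_n\le C_\eta D/m.\tag{F.1}$$
Now apply theorem 1 and equation 3.4.

**3.** Let $\omega_j\sqrt n$ be the length of the $j$th column of $A_n$. Up to a common factor, the normalized matrix is $\tilde A=A_n\operatorname{diag}(\omega)^{-1}$. Its kernel consists of the vectors $\tilde h=\operatorname{diag}(\omega)h$ with $h\in\ker A_n$.

Since $E\|\omega-\mathbf 1\|^2\le2m/n$, we may assume that $\|\omega-\mathbf 1\|\le C_\eta$. With probability $1-o(1)$, we also have $\max_j|\omega_j-1|\le C\sqrt{(\log m)/m}$, and so $\|\tilde A-A_n\|\le C\sqrt{\log m}$. By lemma 5, the kernel of $\tilde A$ misses $\mathcal C$. Thus the rivals for $\tilde A$ also have fewer than $k$ zeros in $S$.

For $h\in\ker A_n$, the vector $h_{S^c}$ lies in the kernel of the $(n-l)\times N$ gaussian matrix obtained by projecting out the columns in $S$. By F1 and F3, with probability $1-o(1)$, all such $h$ satisfy
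$$\|h\|\le C\|h_{S^c}\|\le C\|h_{S^c}\|_1/\sqrt m.$$
For the derivative $f$ in the proof of lemma 4, it follows that
$$|f(\tilde h)-f(h)|\le\|\omega-\mathbf 1\|\,\|h\|\le\delta\|h_{S^c}\|_1,\qquad\delta=C_\eta/\sqrt m.$$
So a solution $z'$ with $(1+\delta)\|z'\|_1<\sqrt l$ gives a descent direction $\tilde h$. Conversely, every descent direction comes from a solution with $(1-\delta)\|z'\|_1<\sqrt l$.

Since $h$ and $\tilde h$ have the same support, the proof of equation 3.1 applies to $\tilde A$. In the lower bound, $1+\epsilon_n$ is divided by $1+\delta$, and in the upper bound by $1-\delta$. Once $D/\sqrt m$ is sufficiently large, both new values of $\epsilon_n$ still satisfy equation F.1, with different constants. Theorem 1 completes the proof. ∎
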